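\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\re}{Re}
\begin{document}

\title{Distance to exact recoverability for\\ Holevo's just-as-good fidelity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A partial trace cannot decrease Holevo's just-as-good fidelity, and Wilde proved that the increase bounds the cube of a recovery error, with a coefficient proportional to a minimum eigenvalue. In this paper, I determine what becomes of this refinement when the recovery error is replaced by the distance to the pairs of states that can be recovered exactly. If the retained system has dimension $m\geq2$ and one of the two marginals is positive definite, then the increase bounds the power $2m+2$ of this distance, with a coefficient depending only on $m$ and on the minimum eigenvalue of that marginal. The exponent $2m+2$ is optimal for every $m\geq2$, already when one qubit is discarded and both states are nearly maximally mixed. Thus no fixed power works in all dimensions. If the marginals commute, then the sixth power works with an absolute constant, and no smaller power does. The appendix obtains the optimal exponent $2m+2$ for channels with output dimension $m$, when one of the states is positive definite at both input and output.
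\end{abstract}

\section{Introduction}

The similarity measure
\begin{equation}
F_{H}(\rho,\sigma)\equiv\left[\Tr\{\sqrt{\rho}\sqrt{\sigma}\}\right]^{2}
\end{equation}
goes back to Holevo \cite{Holevo}, who showed in 1972 that it controls the trace distance from both sides. It obeys data processing \cite{P86}, so that for bipartite states $\rho_{AB}$ and $\sigma_{AB}$,
\begin{equation}
\delta\equiv\sqrt{F_{H}}(\rho_{A},\sigma_{A})-\sqrt{F_{H}}(\rho_{AB},\sigma_{AB})\geq0.
\label{eq:delta}
\end{equation}
Call the pair $(\rho_{AB},\sigma_{AB})$ \emph{recoverable} if a single channel takes $\rho_{A}$ to $\rho_{AB}$ and $\sigma_{A}$ to $\sigma_{AB}$. Every recoverable pair has $\delta=0$, and Petz proved the converse for positive definite states \cite{Petz1986,Petz1988}. The recoverable pairs were later described explicitly by Hayden, Jozsa, Petz, and Winter \cite{HJPW}, using a theorem of Koashi and Imoto \cite{KI}.

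Building on a method of Carlen and Vershynina \cite{CV1}, Wilde \cite{Wilde} refined \eqref{eq:delta} to
\begin{equation}
\delta\geq\frac{\pi^{2}}{432}\,\lambda_{\min}(\sigma_{AB})\left\Vert\mathcal{R}^{\sigma}(\rho_{A})-\rho_{AB}\right\Vert_{1}^{3},
\label{eq:wilde}
\end{equation}
where $\mathcal{R}^{\sigma}$ is the Petz recovery channel. Related bounds for other quasi-entropies and for rotated Petz channels appear in \cite{CV2,GW}. For relative entropy in fixed dimension, Yang \cite{Yang} recently obtained the optimal exponent two. In each of these works, the conclusion is that a recovery channel nearly succeeds.

It is natural to ask for the stronger conclusion that the pair is close to one for which recovery succeeds exactly. Define
\begin{equation}
d^{2}\equiv\min\left\{\Vert\sqrt{\rho_{AB}}-\sqrt{\rho'}\Vert_{2}^{2}+\Vert\sqrt{\sigma_{AB}}-\sqrt{\sigma'}\Vert_{2}^{2}\right\},
\label{eq:d}
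\end{equation}
where the minimum is over the compact set of recoverable pairs $(\rho',\sigma')$ on $AB$. This is the distance associated with $F_{H}$, since $\Vert\sqrt{\rho}-\sqrt{\rho'}\Vert_{2}^{2}=2-2\sqrt{F_{H}}(\rho,\rho')$. The minimizing states are within $2d$ of the given ones in trace norm, so their recovery channel recovers both given states to within $4d$.

The corresponding question for strong subadditivity was raised at the end of \cite{HJPW}. There it is known that states with small conditional mutual information can be far from Markov chains \cite{ILW,CSW}, although in fixed dimension the distance does tend to zero \cite{SBD}. To my knowledge, the optimal power of $d$ in a lower bound on $\delta$ has not been determined in any dimension $\dim A\geq2$.

My main result determines this power in every dimension. If $m\equiv\dim A\geq2$ and $\sigma_{A}$ is positive definite, then
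\begin{equation}
\delta\geq c_{m}\left[\lambda_{\min}(\sigma_{A})^{2}\,d\right]^{2m+2},
\label{eq:main}
\end{equation}
where $c_{m}>0$ depends only on $m$ (Theorem~\ref{thm:main}). Conversely, whenever $\dim B\geq2$, there are pairs converging to the maximally mixed state along which
\begin{equation}
\delta/d^{\,p}\rightarrow0\quad\text{for every }p\in(0,2m+2)
\label{eq:converse}
\end{equation}
(Theorem~\ref{thm:example}). So an inequality of the shape \eqref{eq:wilde} holds for $d$, but the cube must become the sixth power for a qubit, the eighth power for a qutrit, and so on. No coefficient depending on the dimensions and on lower bounds for the eigenvalues can prevent this. I have not computed $c_{m}$, and I do not claim that the dependence on $\lambda_{\min}(\sigma_{A})$ is optimal.

The growth of the exponent requires noncommuting marginals. If $[\rho_{A},\sigma_{A}]=0$, as happens when $A$ holds the outcome of a measurement, then in all dimensions
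\begin{equation}
\delta\geq(d/6)^{6},
\label{eq:six}
\end{equation}
and six is the smallest exponent that is possible with an absolute constant (Theorem~\ref{thm:commuting}).

The proof of \eqref{eq:main} starts from Petz's isometry, as do those in \cite{CV1,Wilde}. The main work is to find an exact algebra that is nearly invariant under commutation with $\ln\sigma_{A}$. I attach an algebra to every error scale by adjoining matrix units step by step, a device that Kitaev \cite{Kitaev} used for approximate $C^{*}$-algebras. An integer invariant taking only $m$ values then selects a good scale, and this count produces the exponent. For other results on almost commuting families of matrices, see the dimension-dependent estimates in \cite{XRK} and the obstruction to dimension-free ones in \cite{Ioana}. The example behind \eqref{eq:converse} uses the linked-cluster reasoning familiar from Gibbs states (see, e.g., \cite{KKB}). The proof of \eqref{eq:six} adapts the spectral pinching of \cite{Glebsky,FK}; see \cite{BK} for recent work on that matrix problem.

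After fixing notation, I prove a general lemma about commutator seminorms and apply it to obtain \eqref{eq:main}. The example and the case of commuting marginals come next, and the appendix treats channels.

\section{Background and Notation}

All systems are finite dimensional. Throughout, I write
\begin{equation}
r\equiv\rho_{AB}^{1/2},\quad s\equiv\sigma_{AB}^{1/2},\quad a\equiv\rho_{A}^{1/2},\quad b\equiv\sigma_{A}^{1/2},
\end{equation}
so that $\delta=\Tr\{ab\}-\Tr\{rs\}\leq1$. The choice $\rho'=\sigma'=\sigma_{AB}$ shows that $d\leq\sqrt{2}$. An operator $x$ on $A$ acts on $AB$ as $x\otimes I_{B}$, but its Hilbert--Schmidt norm $\Vert x\Vert_{2}$ is computed on $A$. Orthogonality and $\dist$ refer to this norm. Also, $\re x\equiv(x+x^{\dag})/2$ and $\ad_{h}(x)\equiv[h,x]$. For Hermitian $h,h'$ and a Lipschitz function $\phi$, comparing entries in eigenbases of $h$ and $h'$ gives
\begin{equation}
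\Vert\phi(h)x-x\phi(h')\Vert_{2}\leq\operatorname{Lip}(\phi)\,\Vert hx-xh'\Vert_{2}.
\label{eq:lip}
\end{equation}

An \emph{algebra} means a unital $*$-subalgebra $\mathcal{A}$ of the algebra $M_{m}$ of operators on $A$, and $\mathcal{A}^{c}$ is its commutant in $M_{m}$. Every algebra is isomorphic to a direct sum of full matrix blocks. Integrals $\int du$ are over the Haar probability measure on the unitary group of $\mathcal{A}$.

I use the structure theorem of \cite[Theorem~6 and Example~9]{HJPW} in the following form. If $(\rho',\sigma')$ is recoverable, then
\begin{equation}
\sqrt{\rho'}=R\Omega,\qquad\sqrt{\sigma'}=S\Omega,
\label{eq:structure}
\end{equation}
where $R,S\geq0$ belong to some algebra $\mathcal{A}$, and $\Omega\geq0$ is an operator on $AB$ that commutes with $\mathcal{A}$. The easy converse gives a way to bound $d$.

\begin{lemma}
\label{lem:factor}
If $R,S\geq0$ belong to an algebra $\mathcal{A}$, and $\Omega\geq0$ acts on $AB$ and commutes with $\mathcal{A}$, then
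\begin{equation}
d^{2}\leq2\Vert r-R\Omega\Vert_{2}^{2}+2\Vert s-S\Omega\Vert_{2}^{2}.
\end{equation}
\end{lemma}

\begin{proof}
If $R\Omega$ or $S\Omega$ vanishes, the right side is at least two. Otherwise, put $\omega\equiv\Tr_{B}\{\Omega^{2}\}\in\mathcal{A}^{c}$. The map $x\mapsto\Omega\omega^{-1/2}x\omega^{-1/2}\Omega$ on the support of $\omega$ extends to a channel. It takes the marginal $R^{2}\omega$ to $(R\Omega)^{2}$, and likewise for $S$. Hence the normalized squares of $R\Omega$ and $S\Omega$ form a recoverable pair. If $\vartheta\in[0,\pi/2]$ is the angle between $r$ and $R\Omega$, then the squared distance from $r$ to $R\Omega/\Vert R\Omega\Vert_{2}$ is $2-2\cos\vartheta\leq2\sin^{2}\vartheta\leq2\Vert r-R\Omega\Vert_{2}^{2}$. The same holds for $s$.
\end{proof}

\section{General statement for commutator seminorms}

Fix finitely many operators $Z_{j}$ on $AB$, each Hermitian or anti-Hermitian, and define a seminorm on $M_{m}$ by
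\begin{equation}
N(x)\equiv\max_{j}\Vert[Z_{j},x]\Vert_{2}.
\label{eq:seminorm}
\end{equation}
It satisfies $N(I)=0$, $N(x^{\dag})=N(x)$, and
\begin{align}
N(xy)&\leq N(x)\Vert y\Vert_{\infty}+\Vert x\Vert_{\infty}N(y),\label{eq:leibniz}\\
N(\phi(h))&\leq\operatorname{Lip}(\phi)\,N(h)\quad\text{for Hermitian }h.\label{eq:calculus}
\end{align}
In this section, $C$ denotes a constant that depends only on $m$ and may change from line to line. The first lemma says that, at every scale, an exact algebra accounts for the operators on which $N$ is small.

\begin{lemma}
\label{lem:scales}
There are algebras $\mathcal{C}(t)$, increasing with $t>0$, such that
\begin{align}
N(x)&\leq Ct\Vert x\Vert_{2}&&\text{for }x\in\mathcal{C}(t),\label{eq:inside}\\
\dist(x,\mathcal{C}(t))&\leq CN(x)/t&&\text{for }x\in M_{m}.\label{eq:outside}
\end{align}
\end{lemma}

\begin{proof}
I construct algebras $\mathbb{C}I=\mathcal{C}_{0}\subsetneq\mathcal{C}_{1}\subsetneq\cdots\subsetneq\mathcal{C}_{l}=M_{m}$ with
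\begin{equation}
N(x)\leq Ct_{k}\Vert x\Vert_{2}\quad\text{for }x\in\mathcal{C}_{k},
\label{eq:induction}
\end{equation}
where $t_{0}\equiv0$ and
\begin{equation}
t_{k}\equiv\min\{N(y):y\perp\mathcal{C}_{k-1},\ \Vert y\Vert_{2}=1\}.
\label{eq:tk}
\end{equation}
The numbers $t_{k}$ are nondecreasing. There are fewer than $m^{2}$ steps, so $C$ is allowed to grow at each step.

Suppose that $\mathcal{C}_{k-1}\neq M_{m}$ has been constructed, and let $y$ attain \eqref{eq:tk}. Choose matrix units $e_{pq}^{i}$ for $\mathcal{C}_{k-1}$, with $i$ labeling the blocks. They satisfy $N(e_{pq}^{i})\leq Ct_{k}$. The diagonal units number at most $m$ and sum to $I$, so some $e_{1p}^{i}\,y\,e_{q1}^{j}$ has Hilbert--Schmidt norm at least $1/m$. Rescale this operator to obtain $w$ with $\Vert w\Vert_{\infty}=1$, and put $e\equiv e_{11}^{i}$ and $f\equiv e_{11}^{j}$. Then
\begin{equation}
w=ewf,\qquad w\perp\mathcal{C}_{k-1},\qquad N(w)\leq Ct_{k}.
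\end{equation}
I use $w$ either to split a block or to merge two blocks.

\emph{Splitting.} Suppose that $h=ehe$ is Hermitian, that $N(h)\leq Ct_{k}$, and that two eigenvalues of $h$ on the range of $e$ differ by at least $1/2$. Two consecutive eigenvalues there are then separated by a gap of length at least $1/(2m)$. Let $\phi$ be zero below this gap, one above it, and linear across it. Then $\Pi\equiv e\phi(h)$ is a nonzero proper subprojection of $e$, and $N(\Pi)\leq Ct_{k}$ by \eqref{eq:leibniz} and \eqref{eq:calculus}. Form $\mathcal{C}_{k}$ by replacing block $i$ with the two blocks whose matrix units are $e_{p1}^{i}\Pi e_{1q}^{i}$ and $e_{p1}^{i}(e-\Pi)e_{1q}^{i}$.

If $i=j$, then $w$ is traceless. Its real or imaginary part has operator norm at least $1/2$ and can serve as $h$. If $i\neq j$ and $ww^{\dag}$ has an eigenvalue at most $1/2$ on the range of $e$, take $h=ww^{\dag}$. If $w^{\dag}w$ has such an eigenvalue on the range of $f$, split block $j$ in the same way.

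\emph{Merging.} In the remaining case, $i\neq j$, $ww^{\dag}\geq e/2$, and $w^{\dag}w\geq f/2$. Put $v\equiv w\phi(w^{\dag}w)$ with $\phi(\xi)=\max\{\xi,1/2\}^{-1/2}$. Then $v^{\dag}v=f$, $vv^{\dag}=e$, and $N(v)\leq Ct_{k}$. Form $\mathcal{C}_{k}$ by adjoining the matrix units $e_{p1}^{i}ve_{1q}^{j}$ and their adjoints.

In each case, $\mathcal{C}_{k}$ is spanned by mutually orthogonal matrix units on which $N\leq Ct_{k}$. This proves \eqref{eq:induction}.

Now decompose an arbitrary $x$ as $x_{0}+\cdots+x_{l}$, where $x_{0}\in\mathcal{C}_{0}$ and $x_{k}\in\mathcal{C}_{k}$ is orthogonal to $\mathcal{C}_{k-1}$. For $k\geq1$, put $\beta_{k}\equiv t_{k}\Vert x_{k}+\cdots+x_{l}\Vert_{2}$. By \eqref{eq:tk} and \eqref{eq:induction},
\begin{equation}
\beta_{k}\leq N(x_{k}+\cdots+x_{l})\leq N(x)+C\sum_{1\leq j<k}\beta_{j},
\end{equation}
and so $\beta_{k}\leq CN(x)$ by induction. Set $\mathcal{C}(t)\equiv\mathcal{C}_{k}$, where $k$ is the largest index with $t_{k}\leq t$. Then \eqref{eq:inside} holds. The distance in \eqref{eq:outside} is zero if $k=l$, and otherwise it equals $\beta_{k+1}/t_{k+1}\leq CN(x)/t$.
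\end{proof}

Define the \emph{height} of an algebra $\mathcal{A}\cong\bigoplus_{i}M_{n_{i}}$ as
\begin{equation}
\Phi(\mathcal{A})\equiv\sum_{i}(n_{i}-1)\in\{0,1,\ldots,m-1\}.
\end{equation}

\begin{lemma}
\label{lem:height}
If $\mathcal{A}\subseteq\mathcal{B}$ are algebras, then $\Phi(\mathcal{A})\leq\Phi(\mathcal{B})$. If equality holds, then $\mathcal{B}\subseteq\mathcal{A}+\mathcal{A}^{c}$.
\end{lemma}

\begin{proof}
Let $\mu_{ji}$ be the multiplicity of block $i$ of $\mathcal{A}$ in block $j$ of $\mathcal{B}$, so that the latter has size $\sum_{i}\mu_{ji}n_{i}$. Then
\begin{multline}
\Phi(\mathcal{B})-\Phi(\mathcal{A})=\sum_{j}\Big(\sum_{i}\mu_{ji}-1\Big)\\
+\sum_{i}(n_{i}-1)\Big(\sum_{j}\mu_{ji}-1\Big).
\end{multline}
No row or column of $\mu$ vanishes, so every term is nonnegative. If all terms are zero, then every block of $\mathcal{B}$ of size at least two is a block of $\mathcal{A}$. The blocks of size one are central in $\mathcal{B}$ and hence lie in $\mathcal{A}^{c}$.
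\end{proof}

Together, these two lemmas give the general statement.

\begin{lemma}
\label{lem:general}
Let $H\in M_{m}$ be Hermitian, and suppose that $N([H,x])\leq\Theta N(x)$ for all $x\in M_{m}$, with $\Theta\geq0$. For every $\varepsilon\in(0,1)$, there are an algebra $\mathcal{A}$ and Hermitian operators $H_{1}\in\mathcal{A}$ and $H_{2}\in\mathcal{A}^{c}$ such that
\begin{gather}
N(u)\leq C\varepsilon\quad\text{for every unitary }u\in\mathcal{A},\label{eq:gen-a}\\
\dist(x,\mathcal{A})\leq C\varepsilon^{-m}N(x)\quad\text{for every }x\in M_{m},\label{eq:gen-b}\\
\Vert H-H_{1}-H_{2}\Vert_{2}\leq C\Theta\varepsilon.\label{eq:gen-c}
\end{gather}
\end{lemma}

\begin{proof}
Put $\mathcal{A}_{0}\equiv M_{m}$ and $\mathcal{A}_{k}\equiv\mathcal{C}(\varepsilon^{k})$ for $1\leq k\leq m$. These $m+1$ algebras are nested, and the height is monotone and takes at most $m$ values. Hence $\Phi(\mathcal{A}_{k})=\Phi(\mathcal{A}_{k-1})$ for some $k\geq1$. Take $\mathcal{A}\equiv\mathcal{A}_{k}$. Lemma~\ref{lem:scales} gives \eqref{eq:gen-a} and \eqref{eq:gen-b}.

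For a unitary $u\in\mathcal{A}$, we have $N([H,u])\leq C\Theta\varepsilon^{k}$, and therefore $\dist([H,u],\mathcal{A}_{k-1})\leq C\Theta\varepsilon$. This follows from \eqref{eq:outside} if $k\geq2$ and is trivial if $k=1$. Since $u^{\dag}\in\mathcal{A}_{k-1}$, the operator
\begin{equation}
H-\int du\ uHu^{\dag}=\int du\ [H,u]u^{\dag}
\end{equation}
is also within $C\Theta\varepsilon$ of $\mathcal{A}_{k-1}$. The integral on the left lies in $\mathcal{A}^{c}$, and $\mathcal{A}_{k-1}\subseteq\mathcal{A}+\mathcal{A}^{c}$ by Lemma~\ref{lem:height}. So $H$ is within $C\Theta\varepsilon$ of $\mathcal{A}+\mathcal{A}^{c}$. Taking Hermitian parts gives \eqref{eq:gen-c}.
\end{proof}

\section{Application to Holevo's just-as-good fidelity}

To reach the optimal exponent, I need commutator estimates of order $\sqrt{\delta}$. The next lemma supplies them.

\begin{lemma}
\label{lem:modular}
Suppose that $a$ and $b$ are invertible, and let $u_{t}\equiv a^{it}b^{-it}$ for real $t$. Then
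\begin{equation}
\Vert ru_{t}-au_{t}b^{-1}s\Vert_{2}^{2}\leq2e^{\pi|t|}\Tr\{a\}\Tr\{b^{-1}\}\,\delta.
\label{eq:modular}
\end{equation}
\end{lemma}

\begin{proof}
By continuity, we may assume that $s$ is invertible. For $x$ on $A$ and $y$ on $AB$, define the maps
\begin{equation}
V(x)\equiv xb^{-1}s,\quad\Gamma(x)\equiv axb^{-1},\quad\Lambda(y)\equiv rys^{-1}.
\end{equation}
With respect to the Hilbert--Schmidt inner products, $V$ is an isometry, $\Gamma>0$, and $\Lambda\geq0$. Also $V^{\dag}\Lambda^{2}V=\Gamma^{2}$, because $\Vert rxb^{-1}\Vert_{2}=\Vert axb^{-1}\Vert_{2}$. Put $D\equiv\Gamma-V^{\dag}\Lambda V$. Then $\langle b,D(b)\rangle=\delta$ and
\begin{equation}
E\equiv(\Lambda V-V\Gamma)^{\dag}(\Lambda V-V\Gamma)=\Gamma D+D\Gamma.
\end{equation}
Solving for $D$ in an eigenbasis of $\Gamma$, and using $\int dv\,e^{iv\xi}/\cosh(\pi v)=1/\cosh(\xi/2)$, we get
\begin{equation}
D=\int_{-\infty}^{\infty}\frac{dv}{2\cosh(\pi v)}\ \Gamma^{-1/2+iv}E\,\Gamma^{-1/2-iv}.
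\end{equation}
The integrand is positive semi-definite, and shifting $v$ by $t$ changes the weight by a factor of at most $e^{\pi|t|}$. Hence $D\geq0$ and $\Gamma^{-it}D\Gamma^{it}\leq e^{\pi|t|}D$.

Next, let $D_{\eta}\equiv D+\eta I$ with $\eta>0$, so that $\Gamma D_{\eta}+D_{\eta}\Gamma=E+2\eta\Gamma$. The operator $D_{\eta}^{-1/2}(E+2\eta\Gamma)D_{\eta}^{-1/2}$ is positive semi-definite with trace $2\Tr\{\Gamma\}$, so its norm is at most this number. Thus $E\leq2\Tr\{\Gamma\}D_{\eta}$. Letting $\eta\rightarrow0$, we conclude that
\begin{equation}
\Gamma^{-it}E\,\Gamma^{it}\leq2e^{\pi|t|}\Tr\{\Gamma\}D.
\end{equation}
Evaluating both sides on the vector $b$ gives \eqref{eq:modular}, because $\Gamma^{it}(b)=u_{t}b$ and $\Tr\{\Gamma\}=\Tr\{a\}\Tr\{b^{-1}\}$.
\end{proof}

At $t=0$, the lemma and \cite[Lemma~2.2]{CV1} give $\Vert\mathcal{R}^{\sigma}(\rho_{A})-\rho_{AB}\Vert_{1}^{2}\leq8\Tr\{a\}\Tr\{b^{-1}\}\delta$. The recovery error therefore admits the exponent two in every dimension, in line with \cite{Yang} and in contrast with \eqref{eq:converse}.

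\begin{theorem}
\label{thm:main}
For each $m\geq2$ there is $c_{m}>0$ such that \eqref{eq:main} holds for all states $\rho_{AB}$ and $\sigma_{AB}$ with $\dim A=m$ and $\sigma_{A}$ positive definite.
\end{theorem}

\begin{proof}
Put $\lambda\equiv\lambda_{\min}(\sigma_{A})$ and $L\equiv\ln(1/\lambda)\geq\ln2$. In this proof, $\lesssim$ denotes an inequality up to a factor $C(1+L)^{C}$, with $C$ depending only on $m$. By continuity, we may assume that $a$ is invertible. I will show that
\begin{equation}
d\lesssim\varepsilon/\lambda\quad\text{whenever}\quad\varepsilon>0,\ \ \varepsilon^{m+1}\geq\lambda^{-2}\sqrt{\delta}.
\label{eq:goal}
\end{equation}
Since $m\geq2$, this gives $d\lesssim\lambda^{-5/3}\delta^{1/(2m+2)}$, and the theorem follows by absorbing the powers of $1+L$ into $\lambda^{-1/3}$. As $d\leq\sqrt{2}$, we may assume that $\varepsilon<1$.

\emph{Step 1: the seminorm.} Let $n\equiv m^{2}$ and
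\begin{equation}
H\equiv\ln b,\qquad Z\equiv b^{-1/2}sb^{-1/2},\qquad K\equiv\ad_{H}.
\end{equation}
Define $N$ by \eqref{eq:seminorm} with $Z_{j}\equiv K^{j}(Z)$ for $0\leq j<n$, noting that $Z_{j}^{\dag}=(-1)^{j}Z_{j}$. On the operators on $AB$, the map $K$ is self-adjoint and has at most $n$ distinct eigenvalues, all in $[-L/2,L/2]$. So $K^{n}$ is a linear combination of lower powers of $K$, with coefficients of modulus $\lesssim1$. The Jacobi identity
\begin{equation}
[K^{j}(Z),[H,x]]=K([K^{j}(Z),x])-[K^{j+1}(Z),x]
\end{equation}
then shows that $N([H,x])\lesssim N(x)$.

\emph{Step 2: the operator $g\equiv ab^{-1}$ has small seminorm.} Put
\begin{equation}
Y_{t}\equiv e^{(1/2-it)K}(Z)=b^{-it}sb^{-1+it},
\end{equation}
so that $Y_{t}^{\dag}=b^{-1}Y_{t}b$. Multiply the operator inside the norm in \eqref{eq:modular} by $a^{-it}$ on the left and by $b^{it}$ on the right. For $|t|\leq2$, this gives
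\begin{equation}
\Vert a^{-it}ra^{it}-aY_{t}^{\dag}\Vert_{2}\lesssim\lambda^{-1/4}\sqrt{\delta}.
\label{eq:near-hermitian}
\end{equation}
Now $a^{-it}ra^{it}$ is Hermitian, and $aY_{t}^{\dag}-Y_{t}a=[g,Y_{t}]b$. Therefore
\begin{equation}
\Vert[Y_{t},g]\Vert_{2}\lesssim\lambda^{-3/4}\sqrt{\delta}\quad\text{for }|t|\leq2.
\label{eq:Yg}
\end{equation}

To pass from $Y_{t}$ to $Z_{j}$, I interpolate. Let $\tau\equiv1/(nL)$. As $\xi$ runs over the distinct eigenvalues of $K$, the nodes $e^{-i\tau\xi}$ are distinct and lie within $1/(2n)$ of $1$. On the disk $|z-1|\leq1/n$, the function $\zeta(z)\equiv i\tau^{-1}\ln z$ is analytic, has modulus at most $2L$, and equals $\xi$ at $e^{-i\tau\xi}$. Thus $|\zeta^{j}e^{-\zeta/2}|\lesssim\lambda^{-1}$ on this disk. By Cauchy's formula, the divided differences of $\zeta^{j}e^{-\zeta/2}$ at the nodes also have modulus $\lesssim\lambda^{-1}$. By Newton's formula, so do the coefficients of its interpolating polynomial $\sum_{k=0}^{n-1}c_{jk}z^{k}$. We then have $\xi^{j}=\sum_{k}c_{jk}e^{(1/2-ik\tau)\xi}$ on the spectrum of $K$, so that
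\begin{equation}
Z_{j}=\sum_{k=0}^{n-1}c_{jk}Y_{k\tau}.
\end{equation}
Since $k\tau\leq1/L<2$, it follows from \eqref{eq:Yg} that
\begin{equation}
N(g)\lesssim\lambda^{-7/4}\sqrt{\delta}\leq\varepsilon^{m+1}.
\end{equation}

\emph{Step 3: the recoverable pair.} Take $\mathcal{A}$, $H_{1}$, and $H_{2}$ from Lemma~\ref{lem:general}. Let $g'$ be the element of $\mathcal{A}$ nearest to $g$, and put $H'\equiv H_{1}+H_{2}$ and $Z'\equiv\int du\ uZu^{\dag}\geq0$. By \eqref{eq:gen-a}--\eqref{eq:gen-c},
\begin{equation}
\Vert Z-Z'\Vert_{2}+\Vert g-g'\Vert_{2}+\Vert H-H'\Vert_{2}\lesssim\varepsilon.
\end{equation}
If $\Vert H-H'\Vert_{2}>1$, then $1\lesssim\varepsilon$ and \eqref{eq:goal} holds. Otherwise $H'\leq I$, and \eqref{eq:lip} gives $\Vert e^{H/2}-e^{H'/2}\Vert_{2}\lesssim\varepsilon$. Define
\begin{equation}
S\equiv e^{H_{1}}\in\mathcal{A},\qquad\Omega\equiv e^{H_{2}/2}Z'e^{H_{2}/2}\geq0.
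\end{equation}
Then $\Omega$ commutes with $\mathcal{A}$ and $S\Omega=e^{H'/2}Z'e^{H'/2}$, whereas $s=e^{H/2}Ze^{H/2}$. Using $\Vert Z'\Vert_{2}\leq\Vert Z\Vert_{2}\leq\lambda^{-1/2}$, we find that
\begin{equation}
\Vert s-S\Omega\Vert_{2}\lesssim\lambda^{-1/2}\varepsilon,\qquad\Vert S\Omega\Vert_{2}\lesssim\lambda^{-1/2}.
\end{equation}
Combining this with $\Vert g\Vert_{\infty}\leq\lambda^{-1/2}$ and \eqref{eq:near-hermitian} at $t=0$ gives
\begin{multline}
\Vert r-g'S\Omega\Vert_{2}\leq\Vert r-gs\Vert_{2}+\Vert g\Vert_{\infty}\Vert s-S\Omega\Vert_{2}\\
+\Vert g-g'\Vert_{\infty}\Vert S\Omega\Vert_{2}\lesssim\varepsilon/\lambda.
\end{multline}
Finally, let $R\in\mathcal{A}$ be the positive part of $\re(g'S)$. Then $R\Omega$ is the positive part of $\re(g'S\Omega)$, which is the nearest point to $g'S\Omega$ in the positive semi-definite cone. This convex cone contains $r$, so $\Vert r-R\Omega\Vert_{2}\leq\Vert r-g'S\Omega\Vert_{2}$. Lemma~\ref{lem:factor} now gives \eqref{eq:goal}.
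\end{proof}

\section{Optimality of the exponent}

The example consists of two Gibbs states of a particle on a path with $m$ sites. Their Hamiltonians differ at the first site, and $B$ is coupled to the last site. In all, $m+1$ couplings connect the choice of state to $B$, and removing any one of them makes the pair recoverable.

\begin{theorem}
\label{thm:example}
Let $\dim A=m\geq2$ and $\dim B\geq2$. There are states $\rho_{AB}^{\theta}$ and $\sigma_{AB}^{\theta}$, converging to the maximally mixed state as $\theta\downarrow0$, for which
\begin{equation}
\delta=O(\theta^{2m+2}),\qquad\liminf_{\theta\downarrow0}\,d/\theta>0.
\end{equation}
In particular, \eqref{eq:converse} holds.
\end{theorem}

\begin{proof}
Let $T$ be a Hermitian operator on $B$ that is not a multiple of $I_{B}$, and put $P\equiv|1\rangle\langle1|\otimes I_{B}$. For real $\theta_{0},\ldots,\theta_{m}$, define
\begin{multline}
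G_{\vec{\theta}}\equiv\sum_{j=1}^{m-1}\theta_{j}\left(|j\rangle\langle j+1|+|j+1\rangle\langle j|\right)\otimes I_{B}\\
+\theta_{m}|m\rangle\langle m|\otimes T,
\end{multline}
and take $\sigma_{AB}\propto\exp(G_{\vec{\theta}})$ and $\rho_{AB}\propto\exp(G_{\vec{\theta}}+\theta_{0}P)$.

This pair is recoverable whenever some $\theta_{j}$ vanishes. If $\theta_{0}=0$, the two states coincide. If $\theta_{m}=0$, it suffices to append a maximally mixed state on $B$. If $\theta_{j}=0$ with $0<j<m$, then both states are block diagonal with respect to the sites $\{1,\ldots,j\}$ and $\{j+1,\ldots,m\}$. On the first block $B$ is uncorrelated and maximally mixed, and on the second block the two states are proportional. The recovery channel measures the block, appends a maximally mixed state in the first case, and prepares the common state in the second.

Thus $\delta$ is a nonnegative real-analytic function of $\vec{\theta}$ that vanishes on each hyperplane $\theta_{j}=0$. By nonnegativity, $\partial\delta/\partial\theta_{j}$ vanishes there too. Every monomial in its Taylor series at the origin is therefore divisible by $\theta_{0}^{2}\theta_{1}^{2}\cdots\theta_{m}^{2}$. Setting all $\theta_{j}$ equal to $\theta$ defines $\rho_{AB}^{\theta}$ and $\sigma_{AB}^{\theta}$ and gives $\delta=O(\theta^{2m+2})$. For this choice, write $G_{\vec{\theta}}=\theta G$.

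Suppose that, along a sequence $\theta\downarrow0$, there are recoverable pairs $(\rho',\sigma')$ at distance $o(\theta)$. They are eventually positive definite, and up to multiples of the identity,
\begin{equation}
\ln\sigma'=\theta G+o(\theta),\qquad\ln\rho'-\ln\sigma'=\theta P+o(\theta).
\end{equation}
Consequently,
\begin{equation}
\theta^{-m-1}\ad_{\ln\sigma'}^{m}(\ln\rho'-\ln\sigma')\rightarrow\ad_{G}^{m}(P).
\label{eq:limit}
\end{equation}
By \eqref{eq:structure}, the operator $\ln\rho'-\ln\sigma'=2(\ln R-\ln S)$ lies in an algebra $\mathcal{A}$ on which $\ad_{\ln\sigma'}$ acts as $2\ad_{\ln S}$. So the left side of \eqref{eq:limit} lies in $M_{m}\otimes I_{B}$, and hence so does the right side. However,
\begin{multline}
\langle m|\ad_{G}^{m}(P)|1\rangle\\
=\sum_{k=0}^{m}(-1)^{k}\binom{m}{k}\langle m|G^{m-k}|1\rangle\langle1|G^{k}|1\rangle=T.
\label{eq:T}
\end{multline}
Indeed, the terms with $k\geq2$ vanish because reaching site $m$ takes $m-1$ steps, and the term with $k=1$ vanishes because $\langle1|G|1\rangle=0$. For $k=0$, the only contributing walk goes directly to site $m$ and then stays there for one step. Since $T$ is not a multiple of $I_{B}$, we have a contradiction.
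\end{proof}

Near the maximally mixed state, the distance in \eqref{eq:d} is comparable to the trace distance, so the exponent is optimal for the latter as well. The example used only analyticity and data processing for $F_{H}$. It therefore also rules out exponents below $2m+2$ when $\delta$ is replaced by the decrease in relative entropy.

\section{Commuting marginals}

\begin{theorem}
\label{thm:commuting}
If $[\rho_{A},\sigma_{A}]=0$, then \eqref{eq:six} holds. Conversely, for all sufficiently large $m$, there is a pair with commuting marginals and $\dim A=\dim B=m$ for which $\delta\leq Cm^{-2}$ and $d\geq cm^{-1/3}$, where $c,C>0$ are absolute constants.
\end{theorem}

\begin{proof}[Proof of the inequality]
Write $\rho_{A}=\sum_{x}p_{x}P_{x}$ and $\sigma_{A}=\sum_{x}q_{x}P_{x}$, with rank-one projections $P_{x}$ summing to $I$. Put $h_{\pm}\equiv r\pm s$ and $M\equiv\sum_{x}\ell_{x}P_{x}$, where
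\begin{equation}
\ell_{x}\equiv\frac{\sqrt{p_{x}}-\sqrt{q_{x}}}{\sqrt{p_{x}}+\sqrt{q_{x}}}
\end{equation}
and $0/0$ is read as zero. The numbers $\delta_{x}\equiv\sqrt{p_{x}q_{x}}-\re\Tr\{P_{x}rs\}$ sum to $\delta$ and are nonnegative by Cauchy--Schwarz. Expanding the square gives
\begin{equation}
\Vert(h_{-}-\ell_{x}h_{+})P_{x}\Vert_{2}^{2}=\frac{8\sqrt{p_{x}q_{x}}\,\delta_{x}}{(\sqrt{p_{x}}+\sqrt{q_{x}})^{2}}\leq2\delta_{x}.
\end{equation}
Hence $\Vert h_{-}-h_{+}M\Vert_{2}\leq\sqrt{2\delta}$. Comparing with the adjoint gives $\Vert[h_{+},M]\Vert_{2}\leq\sqrt{8\delta}$.

Let $\varepsilon\in(0,1]$ satisfy $\varepsilon^{6}\geq\delta$. Partition the real line into intervals of length $2\varepsilon$ with a uniformly random offset. Let $Q_{j}$ be the corresponding spectral projections of $M$, and put $\Omega\equiv\sum_{j}Q_{j}h_{+}Q_{j}\geq0$. The numbers $\ell_{x}$ and $\ell_{y}$ are separated with probability at most $|\ell_{x}-\ell_{y}|/(2\varepsilon)$. By Cauchy--Schwarz and $\Vert h_{+}\Vert_{2}\leq2$,
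\begin{align}
\mathbb{E}\Vert h_{+}-\Omega\Vert_{2}^{2}&\leq\frac{1}{2\varepsilon}\sum_{x,y}|\ell_{x}-\ell_{y}|\,\Vert P_{x}h_{+}P_{y}\Vert_{2}^{2}\nonumber\\
&\leq\frac{\Vert h_{+}\Vert_{2}\Vert[h_{+},M]\Vert_{2}}{2\varepsilon}\leq\sqrt{8}\,\varepsilon^{2}.
\end{align}
Fix an offset for which this bound holds. In the algebra generated by the $Q_{j}$, choose a Hermitian contraction $M'$ with $\Vert M-M'\Vert_{\infty}\leq\varepsilon$. Then
\begin{equation}
\Vert h_{-}-\Omega M'\Vert_{2}\leq\sqrt{2\delta}+2\varepsilon+8^{1/4}\varepsilon\leq5.1\,\varepsilon.
\end{equation}
Lemma~\ref{lem:factor}, with $R=(I+M')/2$ and $S=(I-M')/2$, gives
\begin{equation}
d^{2}\leq\Vert h_{+}-\Omega\Vert_{2}^{2}+\Vert h_{-}-\Omega M'\Vert_{2}^{2}\leq36\,\varepsilon^{2},
\end{equation}
which proves \eqref{eq:six}.
\end{proof}

\begin{proof}[Proof of the converse]
All implied constants in this proof are absolute. Let $X$ be the $m\times m$ tridiagonal matrix with diagonal $(\sqrt{5},2,\ldots,2,\sqrt{5})/\sqrt{6}$ and with entries $1/\sqrt{6}$ next to the diagonal. It is positive semi-definite by diagonal dominance, and its rows are unit vectors. Let $U|x\rangle\equiv|x\rangle_{A}|x\rangle_{B}$, and let $W$ be diagonal with entries $W_{x}\equiv\kappa e^{x/m}$ for $1\leq x\leq m$. Define the pair by
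\begin{equation}
s=m^{-1/2}UXU^{\dag},\qquad r=m^{-1/2}UWXWU^{\dag},
\end{equation}
where $\kappa\in[e^{-1},1]$ is fixed by $\Vert r\Vert_{2}=1$. Write $\mathbb{E}_{x}$ for the average over $y$ with weights $X_{xy}^{2}$. Then $\sigma_{A}=I/m$, and $\rho_{A}$ is diagonal with entries $p_{x}$ given by $mp_{x}=W_{x}^{2}\,\mathbb{E}_{x}W_{y}^{2}=W_{x}^{4}e^{O(1/m)}$. Under $\mathbb{E}_{x}$, the variance of $W_{y}$ is $O(m^{-2})$, and so
\begin{equation}
\delta=\frac{1}{m}\sum_{x}W_{x}\left[(\mathbb{E}_{x}W_{y}^{2})^{1/2}-\mathbb{E}_{x}W_{y}\right]=O(m^{-2}).
\end{equation}

Write a minimizing pair in \eqref{eq:d} in the form \eqref{eq:structure}, and put $\omega\equiv\Tr_{B}\{\Omega^{2}\}$. The square roots of its marginals are $a'=R\omega^{1/2}$ and $b'=S\omega^{1/2}$. Also put $h\equiv(a^{2}+b^{2})^{1/2}$ and $h'\equiv(R^{2}+S^{2})^{1/2}\omega^{1/2}$. Data processing, applied to discarding the label of a direct sum and to discarding $B$, gives
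\begin{equation}
\Vert h-h'\Vert_{2}^{2}\leq\Vert a-a'\Vert_{2}^{2}+\Vert b-b'\Vert_{2}^{2}\leq d^{2}.
\end{equation}

First, I show that the diagonal of a contraction in $\mathcal{A}$ cannot oscillate much. Let $u\in\mathcal{A}$ be a Hermitian unitary. Since $b$ is a multiple of $I$, we have $\Vert[u,S\Omega]\Vert_{2}=\Vert[u,b']\Vert_{2}\leq2d$, and so $\Vert[u,s]\Vert_{2}\leq4d$. On the other hand, $U^{\dag}uU$ is the diagonal part of $u$, which implies that
\begin{equation}
\Vert[u,s]\Vert_{2}^{2}=\frac{2}{m}\sum_{x,y}X_{xy}^{2}(1-u_{xx}u_{yy}).
\end{equation}
Because $1-u_{xx}u_{yy}\geq|u_{xx}-u_{yy}|$, it follows that $\sum_{x<m}|u_{xx}-u_{x+1,x+1}|\leq24md^{2}$. Every Hermitian contraction in $\mathcal{A}$ is a convex combination of Hermitian unitaries in $\mathcal{A}$. So every contraction $u\in\mathcal{A}$ satisfies
\begin{equation}
\sum_{x<m}|u_{xx}-u_{x+1,x+1}|\leq48md^{2}.
\label{eq:variation}
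\end{equation}

Second, I show that $\mathcal{A}$ nearly contains $J\equiv\sum_{x}(x/m)|x\rangle\langle x|$. Put $v\equiv ah^{-1}$ and $v'\equiv R(R^{2}+S^{2})^{-1/2}\in\mathcal{A}$, with the inverse taken on the support. Then $v'$ is a contraction, and $(v'-v)h=v'(h-h')+a'-a$. Since $h\geq m^{-1/2}I$, we get $\Vert v'-v\Vert_{2}\leq2\sqrt{m}\,d$. The operator $v$ is diagonal, and its entries $v_{x}=\sqrt{mp_{x}/(1+mp_{x})}$ lie in a fixed compact subinterval of $(0,1)$. On that interval, let
\begin{equation}
\phi(\xi)\equiv\tfrac{1}{4}\ln\left[\xi^{2}/(1-\xi^{2})\right]-\ln\kappa,
\end{equation}
and extend $\phi$ continuously by constants. Then $\phi(v_{x})=x/m+O(1/m)$. By \eqref{eq:lip}, the operator $J'\equiv\phi(\re v')\in\mathcal{A}$ satisfies $m^{-1/2}\Vert J'-J\Vert_{2}=O(d+1/m)$.

Now take $k\equiv\lceil m^{1/3}\rceil$ and $u\equiv e^{2\pi ikJ'}\in\mathcal{A}$. By \eqref{eq:lip},
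\begin{equation}
\frac{1}{m}\Big|\sum_{x=1}^{m}u_{xx}e^{-2\pi ikx/m}\Big|\geq1-O(kd+k/m).
\end{equation}
For large $m$, the partial sums of $e^{-2\pi ikx/m}$ have modulus at most $m/(2k)$, and the full sum is zero. Summation by parts and \eqref{eq:variation} therefore bound the left side by $24md^{2}/k$. Hence $1\leq O(m^{1/3}d+m^{2/3}d^{2}+m^{-2/3})$, which forces $d\geq cm^{-1/3}$.
\end{proof}

\appendix

Here I pass from the partial trace to a general channel, which may now be perturbed along with the states. Call a triple $(\rho',\sigma',\mathcal{N}')$ \emph{reversible} if a single channel takes $\mathcal{N}'(\rho')$ to $\rho'$ and $\mathcal{N}'(\sigma')$ to $\sigma'$.

\begin{theorem}
Let $\mathcal{N}$ be a channel with output dimension $m\geq2$. Let $\rho$ and $\sigma$ be states such that $\sigma\geq\lambda I$ and $\mathcal{N}(\sigma)\geq\lambda I$ for some $\lambda>0$. Then there is a reversible triple on the same input and output systems such that
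\begin{multline}
\sqrt{F_{H}}(\mathcal{N}(\rho),\mathcal{N}(\sigma))-\sqrt{F_{H}}(\rho,\sigma)\geq\\
c\left(\Vert\rho-\rho'\Vert_{1}+\Vert\sigma-\sigma'\Vert_{1}+\Vert\mathcal{N}-\mathcal{N}'\Vert_{\diamond}\right)^{2m+2},
\end{multline}
where $c>0$ depends only on $m$ and $\lambda$. For every $m\geq2$, this statement fails with any smaller exponent.
\end{theorem}

\begin{proof}
Implied constants depend only on $m$ and $\lambda$. The reversible triples form a compact set, so by continuity we may assume that $\mathcal{N}(\rho)$ is invertible. Let $U$ be an isometry into $AB$ with $\mathcal{N}=\Tr_{B}\{U(\cdot)U^{\dag}\}$, and put $\rho_{AB}\equiv U\rho U^{\dag}$ and $\sigma_{AB}\equiv U\sigma U^{\dag}$. The left side above is then $\delta$. It suffices to find a reversible triple at distance $O(\varepsilon)$ whenever $\varepsilon>\delta^{1/(2m+2)}$, and we may assume that $\varepsilon$ is small in terms of $m$ and $\lambda$.

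The proof of Theorem~\ref{thm:main} supplies $R\Omega$ and $S\Omega$ within $O(\varepsilon)$ of $r$ and $s$. In that proof, we are free to decompose $H'$ as $H_{2}=\int du\ uH'u^{\dag}\in\mathcal{A}^{c}$ and $H_{1}=H'-H_{2}\in\mathcal{A}$. Then $\Vert S^{\pm1}\Vert_{\infty}=O(1)$.

Let $n$ be the input dimension. The operator $s$ has rank $n$, and its nonzero eigenvalues are at least $\sqrt{\lambda}$. By the Hoffman--Wielandt inequality, $S\Omega$ has $n$ eigenvalues bounded away from zero, and the vector of its other eigenvalues has Euclidean norm $O(\varepsilon)$. The same holds for $\Omega$, which is comparable to $S\Omega$ in the operator order. Let $\Pi$ be the spectral projection of $\Omega$ for its $n$ largest eigenvalues. It commutes with $\mathcal{A}$, and $\Vert(I-\Pi)s\Vert_{2}=O(\varepsilon)$. Thus $\Vert(I-\Pi)U\Vert_{\infty}=O(\varepsilon)$, and $U'\equiv\Pi U(U^{\dag}\Pi U)^{-1/2}$ is an isometry onto the range of $\Pi$ with $\Vert U-U'\Vert_{\infty}=O(\varepsilon)$.

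The operators $R\Omega\Pi$ and $S\Omega\Pi$ are still within $O(\varepsilon)$ of $r$ and $s$. As in Lemma~\ref{lem:factor}, their normalized squares form a recoverable pair, now supported on the range of $U'$. Pulling this pair back by $U'$ and setting $\mathcal{N}'\equiv\Tr_{B}\{U'(\cdot)U'^{\dag}\}$ gives the required triple.

For optimality, take $\mathcal{N}=\Tr_{B}$ and the states from Theorem~\ref{thm:example}. Suppose that there are reversible triples at distance $o(\theta)$ along a sequence $\theta\downarrow0$. Their input and output states are eventually positive definite, and Petz's theorem \cite{Petz1988} then states that
\begin{equation}
\mathcal{N}'^{\dag}\big(\mathcal{N}'(\rho')^{it}\mathcal{N}'(\sigma')^{-it}\big)=(\rho')^{it}(\sigma')^{-it}\equiv w_{t}
\end{equation}
for all real $t$. A unitary whose image is unitary lies in the multiplicative domain of $\mathcal{N}'^{\dag}$. So the range of $\mathcal{N}'^{\dag}$ contains the $*$-algebra generated by the $w_{t}$. In particular, it contains
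\begin{equation}
-iw_{t}^{\dag}\frac{dw_{t}}{dt}=(\sigma')^{it}(\ln\rho'-\ln\sigma')(\sigma')^{-it}
\end{equation}
and all of its derivatives, and hence the left side of \eqref{eq:limit}. The maps $\mathcal{N}'^{\dag}$ converge to the injective map $x\mapsto x\otimes I_{B}$, so the limit in \eqref{eq:limit} lies in $M_{m}\otimes I_{B}$. This contradicts \eqref{eq:T}.
\end{proof}

\end{document}
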